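# The Factorial Cost of Superposed Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superposing event sequences has been proposed as a way to learn the infectivity matrix that they share. We determine how many sequences this strategy needs, whatever estimator is used. For a dense random $D\times D$ matrix and a bounded time window, recovery from the superposition of $M$ sequences is possible if and only if $M\ge (D!)^{3-o(1)}$. This holds even in examples where $M\gg D^2$ unmerged sequences suffice. We also find the threshold for long windows and for several superpositions. When the entries are asymptotically Gaussian we obtain the whole learning curve, which is linear in $\log M$.

## 1 Introduction

Independent Hawkes processes with a common infectivity matrix $A$ add up to a Hawkes process with the same matrix and a larger baseline. Xu, Luo, Chen and Carin [1] turned this fact into a learning strategy: merge the $M$ observed sequences and fit a single process. This removes the individual baselines and, when they are diverse, tightens a bound on the excess risk. That bound concerns prediction, however, while the purpose of the strategy is to estimate $A$. *How many sequences must be merged before their superposition reveals a typical matrix? Which sequences should be merged together?*

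We answer both questions for dense random matrices. Suppose that $S$ superposed sequences are observed on $[0,T]$, that $ST=o(D^2)$, and that their baselines span a space of dimension $G$. Under the conditions of Section 3.1, the threshold on the logarithmic scale is

$$
M_*=\Big(D\,\max\Big\{1,\frac{D}{GT}\Big\}^{2}\Big)^{D/G}. \tag{1}
$$

If $M=M_*^{\alpha}$ with $\alpha<1$, no estimator is consistent, even when all baselines are known. If $\alpha\ge1$, an explicit estimator is consistent. For asymptotically Gaussian entries, the optimal normalized error tends to $(1-\alpha)_+$. With one superposition and $T=1$, the threshold is $D^{3D}=(D!)^{3+o(1)}$.

Hence the bound of [1] cannot be strengthened to an estimation guarantee with polynomially many sequences, or even $e^{O(D)}$ of them. Formula (1) also shows that the useful kind of diversity is diversity *between* the superposed sequences. Mixing the sources evenly destroys it.

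## 2 Related work

### 2.1 Superposed point processes

The study of superpositions goes back to Cox and Smith [2]. The closest works to ours are [1] and its extension to stochastic maximum likelihood [3], which recommends merging sequences with nearly orthogonal baselines. Both compare upper bounds on excess risks, and neither gives a lower bound over all estimators.

### 2.2 Hawkes processes

Chen and Hall [4] proved consistency of maximum likelihood on a fixed window as the baseline grows, for a fixed number of parameters. Our results give the dependence of this regime on the dimension. Delattre and Fournier [5] studied dense random matrices with entries of order $1/D$, with a scalar connection probability as the target. For sparse stationary networks, Linkerhägner et al. [6] showed that observation time of order $\log D$ is necessary and sufficient for support recovery. Like them, we bound mutual information through the likelihood formula for point processes.

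### 2.3 Linear systems and Krylov spaces

The mean of our process solves a linear differential equation. A noiseless trajectory identifies such an equation exactly when its Krylov space is the whole space [7]; see [8] for a recent generalization. Qiu et al. [9] showed that an identifiability score tends to zero for large random systems. Tsiamis and Pappas [10] proved exponential worst-case lower bounds for weakly excited stochastic systems. Conditioning bounds for Krylov matrices of symmetric matrices appear in [11, 12]. To our knowledge, no earlier work gives a sharp noise threshold or the optimal error for a typical dense matrix.

Two of our tools are borrowed. Lemma 3.2(i)–(ii) is a form of the error bound for Arnoldi approximation [13, 14]. The Gaussian conditioning in Lemma 3.3 is standard in lower bounds for matrix–vector queries [15]. We include their short proofs.

## 3 Superposed Hawkes Processes

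### 3.1 Learning Hawkes processes through Krylov spaces

**Observations.** Write $HP(\nu,A)$ for the $D$-dimensional counting process that starts from an empty history and has intensity

$$
\lambda(t)=\nu+Ax(t-),\qquad x(t)=\int_{[0,t]}e^{-(t-s)}\,dN(s).
$$

Given $A$, take $M$ independent sequences $HP(\mu^m,A)$ with deterministic baselines $\mu^m\ge0$, $\|\mu^m\|_2\le1$. Divide them deterministically into $S$ pools, and keep only the superposition of each pool on $[0,T]$. By [1, Theorem 3.1], the data $\mathbf N=(N^1,\dots,N^S)$ consist of conditionally independent processes $N^g\sim HP(\nu^g,A)$, where $\nu^g$ is the sum of the baselines in pool $g$. We discard pools with $\nu^g=0$ and put $G=\dim\operatorname{span}(\nu^1,\dots,\nu^S)\ge1$.

**The matrix.** Fix $0<c_0<\rho<1$. Call a matrix *admissible* if its entries lie in $[c_0/D,\rho/D]$. All limits are as $D\to\infty$. We assume that

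$$
A=\bar A+\frac{\sigma}{D}Z
$$

is almost surely admissible, with $\bar A$ deterministic and $\sigma=D^{-o(1)}\le1$. The entries of $Z$ are independent copies of a variable $z$ with mean zero and variance one. Its law may depend on $D$, but it is uniformly sub-Gaussian and satisfies

$$
J_D:=\mathrm{KL}\big(\mathrm{law}(z)\,\|\,\mathcal N(0,1)\big)\to J<\infty .
$$

Two examples are the following.

* *Uniform entries.* The entries of $A$ are uniform on $[0.1/D,\,0.9/D]$. Then $\sigma$ is constant, $\bar A$ has rank one, and the spectral norm tends to $0.5$, the value used in the experiments of [1].
* *Asymptotically Gaussian entries.* The entries of $D\bar A$ are arbitrary numbers in a fixed compact subset of $(c_0,\rho)$, and $\sigma\to0$. The variable $z$ is a standard Gaussian conditioned on $[-\sigma^{-1/2},\sigma^{-1/2}]$ and rescaled to variance one. Then $J=0$.

The quantity of interest is

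$$
R_D=\sigma^{-2}\inf_{\widehat A}\ \mathbb E\|\widehat A(\mathbf N)-A\|_F^2 .
$$

The estimator may use the prior and all baselines. The constant estimator $\bar A$ shows that $R_D\le1$. For uniform entries, $R_D\to0$ means that the relative Frobenius error reported in [1] can be made to vanish in mean square.

We assume (C1) and (C2) throughout Section 3. Only the upper bound uses (C3).

* **(C1)** $T\ge1$ and $ST=o(D^2)$.
* **(C2)** Either $G=D^{o(1)}$, or $G\cdot\operatorname{rank}\bar A=o(D)$.
* **(C3)** After renumbering the pools, the least singular value of $[\nu^1,\dots,\nu^G]$ is at least $MD^{-O(1)}$.

For a single superposition, (C2) holds for every $\bar A$, and (C3) holds whenever the average of the $\|\mu^m\|_1$ is bounded below.

**Conventions.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_1\ge s_2\ge\cdots$ for singular values, and $\gamma$ for a standard Gaussian law of the appropriate dimension. Constants $C$ do not depend on $D$. In the proofs we fix $\theta\in(0,1)$ and set

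$$
k=\lfloor\theta D/G\rfloor,\qquad n=Gk,\qquad \omega=\max\{1,k/T\}.
$$

By (C2), $k\to\infty$ and $n/D\to\theta$. Thus $C^k$ and all fixed powers of $D$, $S$ and $T$ are $D^{o(k)}$. Moreover,

$$
(D\omega^2)^k=M_*^{\theta+o(1)},\qquad D^k\le M_* . \tag{2}
$$

We use three standard facts.

1. The tail bound $\mathbb P(\|Z\|>C(\sqrt D+t))\le2e^{-t^2}$ [16, Theorem 4.4.5] gives $\mathbb E\|Z\|^{2j}\le(CD)^j$ for $j\le D$.
2. The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
3. Let $\psi(v)=v-1-\log v$. If a law $P$ on $\mathbb R^p$ has total variance $pv$, or second moment $pv$, then the maximum entropy property of the Gaussian gives

$$
\mathrm{KL}(P\|\gamma)\ge\tfrac p2\,\psi(v). \tag{3}
$$

The first lemma separates the information in the mean curve from the information in the fluctuations. Only the former grows with the size of a pool.

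**Lemma 3.1.** *Let $A,A'$ be admissible and let $u=\nu/\|\nu\|_1$. On $[0,T]$,*

$$
\mathrm{KL}\big(HP(\nu,A)\,\|\,HP(\nu,A')\big)\le CT+CDT^3\|\nu\|_1\sup_{t\le T}\big\|(A-A')e^{(A-I)t}u\big\|^2 .
$$

*Proof.* Let $\widetilde N=N-\int\lambda\,dt$ be the compensated process under $A$. Then $dx=(\nu+(A-I)x)\,dt+d\widetilde N$. With $\bar x=\mathbb Ex$, this gives

$$
\bar x(t)=\int_0^te^{(A-I)s}\nu\,ds,\qquad x(t)-\bar x(t)=\int_0^te^{(A-I)(t-s)}\,d\widetilde N(s). \tag{4}
$$

The $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms of $e^{(A-I)t}$ are at most $e^{-(1-\rho)t}$, and $e^{At}\ge I$ entrywise. Together with the martingale isometry, these facts yield

$$
m(t):=\|\bar x(t)\|_1\asymp\|\nu\|_1\min\{t,1\},\qquad \|\mathbb E\lambda(t)\|_1\le C\|\nu\|_1,\qquad \operatorname{Var}(v^\top x(t))\le C\|v\|_\infty^2\,m(t). \tag{5}
$$

Put $\Delta=A-A'$ and $\lambda'=\nu+A'x$. The intensities agree when $x=0$, and always $\lambda'_d\ge c_0\|x\|_1/D$. The likelihood formula [17] and the inequality $a\log(a/b)-a+b\le(a-b)^2/b$ give

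$$
\mathrm{KL}=\mathbb E\int_0^T\sum_d\Big(\lambda_d\log\frac{\lambda_d}{\lambda_d'}-\lambda_d+\lambda_d'\Big)dt\le\frac D{c_0}\int_0^T\mathbb E\,\frac{\|\Delta x\|^2}{\|x\|_1}\,dt,
$$

where $0/0=0$.

The entries of $\Delta$ are at most $1/D$ in absolute value. On $\{\|x\|_1<m/2\}$ the ratio is therefore at most $m/D$. This event has probability at most $C/m$, by (5) and Chebyshev's inequality. On its complement the ratio is at most $2\|\Delta x\|^2/m$, and (5) gives $\mathbb E\|\Delta x\|^2\le\|\Delta\bar x\|^2+Cm/D$. So the expected ratio is at most $2\|\Delta\bar x\|^2/m+C/D$. Inserting (4) and the lower bound on $m(t)$ completes the proof. ∎

The mean curve lies very close to a Krylov space. Write $\pi_j=s_1(A)\cdots s_j(A)$, with $\pi_0=1$.

**Lemma 3.2.** *Let $\|u\|\le1$, and let $P_j$ project orthogonally onto $\operatorname{span}(u,Au,\dots,A^{j-1}u)$. Uniformly over $0\le j\le k$:*

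*(i) $\|(I-P_j)A^\ell u\|\le\binom\ell j\rho^{\ell-j}\pi_j$ for all $\ell\ge0$;*

*(ii) $\sup_{t\le T}\|(I-P_k)e^{(A-I)t}u\|\le C^k\omega^{-k}\pi_k$;*

*(iii) $\mathbb E\pi_j^2\le D^{-j+o(k)}$.*

*Proof.* (i) If $u,\dots,A^ju$ are dependent, the left side is zero. Otherwise let $w_1,\dots,w_{j+1}$ be their Gram–Schmidt basis, and put $a_i=w_{i+1}^\top Aw_i>0$. Since $(I-P_i)AP_i=a_iw_{i+1}w_i^\top$, the numbers $e_{i,\ell}=\|(I-P_i)A^\ell u\|$ satisfy, for $1\le i\le j$,

$$
e_{i,\ell+1}\le\rho\,e_{i,\ell}+a_i\,e_{i-1,\ell},\qquad e_{i,0}=0,\qquad e_{0,\ell}\le\rho^\ell .
$$

Pascal's rule gives $e_{j,\ell}\le\binom\ell j\rho^{\ell-j}a_1\cdots a_j$. The product $a_1\cdots a_j$ is the determinant of the triangular matrix $[w_2,\dots,w_{j+1}]^\top A[w_1,\dots,w_j]$, so it is at most $\pi_j$.

(ii) Summing (i) over the exponential series gives the bound $\pi_k\,e^{-(1-\rho)t}t^k/k!$. This is at most $\pi_k\min\{(1-\rho)^{-k},(eT/k)^k\}$.

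(iii) Since $\|A\|_F\le1$, the AM–GM inequality gives $\pi_j^2\le j^{-j}\le e^kk^{-j}$. If $G=D^{o(1)}$, then $k=D^{1-o(1)}$ and the claim follows. In the other case of (C2), $r=\operatorname{rank}\bar A=o(k)$. Here $s_i(A)\le1$ for all $i$, and $s_i(A)\le\|Z\|/D$ for $i>r$. Hence $\mathbb E\pi_j^2\le(C/D)^{(j-r)_+}$. ∎

Both theorems use the following coordinates. Given a deterministic $D\times G$ matrix $U$, let $v_1,\dots,v_n$ be the columns of

$$
K=[U,AU,\dots,A^{k-1}U],
$$

so that $v_{i+G}=Av_i$. Build an orthonormal basis $q_1,\dots,q_D$ by Gram–Schmidt. At step $i$, use $v_i$ if $i\le n$ and $v_i$ lies outside the current span. Otherwise use the first coordinate vector outside that span. Put

$$
y_i=Zq_i,\qquad F=[y_1,\dots,y_n],\qquad Y=[y_{n+1},\dots,y_D].
$$

We have $v_i\in\operatorname{span}(q_1,\dots,q_i)$ and $Aq_i=\bar Aq_i+(\sigma/D)y_i$. By induction, $v_i$ and $q_i$ are functions of $y_1,\dots,y_{i-G}$ for $i\le n$. In particular, the whole basis is a function of $F$. The construction makes sense for every real matrix $Z$.

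**Lemma 3.3.** *If $Z$ is replaced by a standard Gaussian matrix, then $[F,Y]$ is standard Gaussian. Under our prior,*

$$
\mathrm{KL}(\mathrm{law}(Y)\|\gamma)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid F)\|\gamma)\le D^2J_D .
$$

*Proof.* Let $Z$ be Gaussian, and let $\Pi_i$ project onto the orthogonal complement of $q_1,\dots,q_i$. Suppose that, given $y_1,\dots,y_{i-1}$, the matrix $Z\Pi_{i-1}$ has the law of a fresh Gaussian matrix times $\Pi_{i-1}$. Under this conditioning $q_i$ is fixed. So $y_i$ is standard Gaussian and independent of $Z\Pi_i$, and the first claim follows by induction.

Under our prior, data processing now gives $\mathrm{KL}(\mathrm{law}(F,Y)\|\gamma)\le D^2J_D$. The chain rule and convexity give the second claim. ∎

### 3.2 Limits of superposition

For $\beta\in(0,1]$, let $R_-(\beta)\le\beta\le R_+(\beta)$ be the solutions $R$ of

$$
\beta\,\psi(R/\beta)=2J .
$$

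They are positive and continuous in $(\beta,J)$. Both equal $\beta$ when $J=0$.

**Theorem 3.4.** *Assume (C1) and (C2), and let $\log M/\log M_*\to\alpha<1$. Then*

$$
\liminf R_D\ge R_-(1-\alpha)>0 .
$$

*If $\alpha=0$ and the law of $z$ does not depend on $D$, then $R_D\to1$.*

*Proof.* Fix $\theta\in(\alpha,1)$. Among the vectors $u^g=\nu^g/\|\nu^g\|_1$, choose $G$ that span the largest volume, and let them be the columns of $U$. By Cramer's rule, every $u^g$ is a combination of these columns with coefficients in $[-1,1]$. We reveal $F$ to the estimator.

*Step 1: the data add little to $F$.* Given $F$, draw an independent copy $A'$ of $A$. The two matrices agree on $q_1,\dots,q_n$, hence on the range of $K$, and $\|A-A'\|\le1$. Applying Lemma 3.2(ii) to each column of $U$ gives, for every pool,

$$
\sup_{t\le T}\|(A-A')e^{(A-I)t}u^g\|\le G\,C^k\omega^{-k}\pi_k .
$$

By convexity, the conditional mutual information $\mathcal I(A;\mathbf N\mid F)$ is at most the expected divergence between the laws of $\mathbf N$ under $A$ and $A'$. We apply Lemma 3.1, Lemma 3.2(iii) and the bound $\sum_g\|\nu^g\|_1\le M\sqrt D$ to obtain

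$$
\mathcal I(A;\mathbf N\mid F)\le CST+D^{o(k)}M(D\omega^2)^{-k}=o(D^2).
$$

The last equality uses (C1), (2) and $\theta>\alpha$. Adding the bound of Lemma 3.3 gives

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid F,\mathbf N)\,\|\,\gamma\big)\le D^2(J+o(1)). \tag{6}
$$

*Step 2: the remaining variance.* Let $p=D(D-n)$, and let $pv$ be the expected total variance of $Y$ given $(F,\mathbf N)$. By (3), (6) and convexity of $\psi$,

$$
(p/D^2)\,\psi(v)\le2J+o(1).
$$

Multiplying an estimator of $Z$ by $[q_{n+1},\dots,q_D]$ gives an estimator of $Y$ with no larger error. Thus $R_D\ge pv/D^2$. Since $p/D^2\to1-\theta$, we get $\liminf R_D\ge R_-(1-\theta)$. Now let $\theta\downarrow\alpha$.

*Step 3: the case $\alpha=0$ with $z$ fixed.* Put $Z^\delta=Z+\delta W$, where $0<\delta\le1$ and $W$ is an independent standard Gaussian matrix. Write $z^\delta$ for an entry of $Z^\delta$, and $H$ for differential entropy.

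Given $(F,\mathbf N)$, rotate $Z^\delta$ by the known basis. The first $n$ columns are then constants plus Gaussian noise, and the others are $Y$ plus independent noise. Hence

$$
H(Z^\delta\mid F,\mathbf N)\ge\tfrac{nD}2\log(2\pi e\delta^2)+H(Y\mid F,\mathbf N).
$$

By (6), the last term is at least $\frac p2\log2\pi+\frac12\mathbb E\|Y\|_F^2-D^2(J+o(1))$. Also $\mathbb E\|Y\|_F^2\ge D^2-n\,\mathbb E\|Z\|^2\ge D^2-CnD$, and $H(z)=\frac12\log(2\pi e)-J$. Therefore

$$
D^{-2}\,\mathcal I(Z^\delta;F,\mathbf N)\le H(z^\delta)-H(z)+C_\delta\theta+o(1),
$$

where $C_\delta$ does not depend on $\theta$.

The entries of $Z^\delta$ are independent, centered and uniformly sub-Gaussian. Apply Donsker–Varadhan to linear functions of each entry, and then use superadditivity of mutual information for independent variables. This gives

$$
\mathbb E\big\|\mathbb E[Z\mid F,\mathbf N]\big\|_F^2\le C\sum_{d,d'}\mathcal I(Z^\delta_{dd'};F,\mathbf N)\le C\,\mathcal I(Z^\delta;F,\mathbf N),
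$$

with $C$ independent of $\theta$ and $\delta$. The left side is at least $D^2(1-R_D)$. Lower semicontinuity of $\mathrm{KL}(\cdot\|\gamma)$ and convergence of variances give $\limsup_{\delta\to0}H(z^\delta)\le H(z)$. Letting $\theta\to0$ and then $\delta\to0$ proves $R_D\to1$. ∎

Theorem 3.4 says that the data are worth no more than about $\alpha D$ exact products of $A$ with vectors. We next show that this many can be extracted.

### 3.3 Attaining the limits

**Theorem 3.5.** *Assume (C1)–(C3), and let $\log M/\log M_*\to\alpha\in[0,\infty]$. If $\alpha<1$, then $\limsup R_D\le R_+(1-\alpha)$. If $\alpha\ge1$, then $R_D\to0$.*

*Proof.* The case $\alpha=0$ follows from $R_D\le1$. Otherwise fix $0<\theta<\min\{\alpha,1\}$, and take $U=[\nu^1,\dots,\nu^G]/M$. Its columns have norm at most one.

*Step 1: estimating $A^jU$ for $0\le j\le k$.* Put $\tau=\min\{T,k\}$ and $L=k\lceil\log D/\sqrt{\log\log D}\,\rceil$, so that $C^L=D^{o(k)}$.

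The shifted Legendre polynomials $\mathcal L_i(s)=\sum_jc_{ij}s^j$ are orthogonal on $[0,1]$, with squared norms $1/(2i+1)$. They satisfy $|\mathcal L_i|\le1$ there, and $|c_{ij}|=\binom ij\binom{i+j}j\le8^i$. Thus $f_j=\sum_{i\le L}(2i+1)c_{ij}\mathcal L_i$ satisfies

$$
\sup_{[0,1]}|f_j|\le C^L,\qquad\int_0^1f_j(s)s^\ell\,ds=\mathbf 1\{\ell=j\}\quad(0\le\ell\le L).
$$

Let $x^g$ be the process $x$ of pool $g$. Define the $g$-th column of $\widehat U_j$ as

$$
\frac1M\int_0^\tau\varphi_j(t)\,dx^g(t),\qquad\varphi_j(t)=\frac{j!}{\tau^{j+1}}\,f_j(t/\tau)\,e^t .
$$

Note that $j!/\tau^j\le\omega^k\le D^k$. Condition on $A$ and expand $e^{At}$ in (4). The mean of the column is $A^j\nu^g/M$ plus a remainder of norm at most

$$
\omega^kC^L\sum_{\ell>L}\frac{k^\ell}{\ell!}\le D^k(Cek/L)^L\le D^{-k}
$$

for large $D$, because $L\log(L/k)/(k\log D)\to\infty$.

For the fluctuation, use $d(x-\bar x)=d\widetilde N+(A-I)(x-\bar x)\,dt$ and (5). Its root mean square is at most $CM^{-1}\|\varphi_j\|_\infty\,\tau(D\|\nu^g\|_1)^{1/2}$, where $\|\varphi_j\|_\infty\le D^{o(k)}\omega^k$ and $\|\nu^g\|_1\le M\sqrt D$.

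Set $\widehat K=[\widehat U_0,\dots,\widehat U_{k-1}]$ and $\widehat K'=[\widehat U_1,\dots,\widehat U_k]$. These estimate $K$ and $AK$ with root mean square Frobenius error at most $D^{o(k)}(\omega^kM^{-1/2}+D^{-k})$. By (2) and $\theta<\alpha$, there is a fixed $\varepsilon\in(0,1/4)$ such that $M\ge(D\omega^2)^kD^{6\varepsilon k}$ for large $D$. Put $\eta=D^{-(1/2+\varepsilon)k}$. With probability tending to one,

$$
\|\widehat K-K\|_F+\|\widehat K'-AK\|_F\le\eta D^{-\varepsilon k}. \tag{7}
$$

*Step 2: only $o_P(D)$ singular values of $K$ are below $\eta$.* We bound their product from below and each of them from above. For $i\le n-G$, let

$$
h_i=\operatorname{dist}\big(Aq_i,\operatorname{span}(q_1,\dots,q_{i+G-1})\big),\qquad\xi_i=\log_+\frac{\sigma}{\sqrt D\,h_i}.
$$

The vectors $q_1,\dots,q_{i+G-1}$ are functions of $y_1,\dots,y_{i-1}$.

Suppose first that $Z$ is Gaussian. By Lemma 3.3, given $y_1,\dots,y_{i-1}$, the variable $Dh_i/\sigma$ is the norm of a shifted standard Gaussian vector of some dimension $\ell\in[D-n,D]$. The density of that vector is at most $(2\pi)^{-\ell/2}$, and the unit ball has volume at most $(2\pi e/\ell)^{\ell/2}$. For $t\ge0$, therefore,

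$$
\mathbb P(\xi_i>t\mid y_1,\dots,y_{i-1})\le(eD/\ell)^{\ell/2}e^{-\ell t}\le e^{D/2-(D-n)t}.
$$

Integrating and conditioning successively gives, for $D\ge2$,

$$
\mathbb E_\gamma\exp\Big(\frac{D-n}2\sum_i\xi_i\Big)\le(1+e^{D/2})^D\le e^{D^2}.
$$

Donsker–Varadhan transfers this to our prior:

$$
\mathbb E\sum_i\xi_i\le\frac{2(J_D+1)D^2}{D-n}=O(D).
$$

In particular, all $h_i$ are positive almost surely.

Let $b_i=\operatorname{dist}(v_i,\operatorname{span}(v_1,\dots,v_{i-1}))$. By (C3), $b_i\ge D^{-O(1)}$ for $i\le G$. Applying $A$ to the relation $v_i-b_iq_i\in\operatorname{span}(v_1,\dots,v_{i-1})$ shows inductively that $b_{i+G}=b_ih_i>0$. So $K$ has rank $n$.

Write $j(i)=\lfloor(i-1)/G\rfloor$. Each $b_i$ is the product of one of $b_1,\dots,b_G$ with $j(i)$ of the numbers $h_l$, and each $h_l$ occurs in at most $k$ of these products. Since $\sigma=D^{-o(1)}$ and $k\to\infty$,

$$
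\sum_{i\le n}\log s_i(K)=\sum_{i\le n}\log b_i\ge-\frac{\log D}2\sum_{i\le n}j(i)-o_P(kD\log D). \tag{8}
$$

On the other hand, Lemma 3.2(i) puts every column of $K$ within distance $2^k\pi_j$ of the span of the first $jG$ columns. Hence $s_i(K)\le\sqrt n\,2^k\pi_{j(i)}$. By Lemma 3.2(iii), Markov's inequality and a union bound, there is a positive sequence $\delta_D\to0$ such that, with probability tending to one,

$$
\log s_i(K)\le-\tfrac12\,j(i)\log D+\delta_D\,k\log D\qquad\text{for all }i\le n. \tag{9}
$$

The gaps between the two sides of (9) are then nonnegative, and by (8) they sum to $o_P(kD\log D)$. A singular value below $\eta$ has a gap of at least $\varepsilon k\log D$. So there are only $o_P(D)$ such values.

*Step 3: the estimator.* Let $\widehat K^\dagger$ be the pseudoinverse of $\widehat K$ after its singular values below $\eta/2$ are set to zero. Then $\|\widehat K^\dagger\|\le2/\eta$, and $\widehat P=\widehat K\widehat K^\dagger$ is an orthogonal projection. By (7), Step 2 and Weyl's inequality, its rank is $n-o_P(D)$.

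Let $P$ project onto the range of $K$. Since $(I-P)\widehat P=(I-P)(\widehat K-K)\widehat K^\dagger$, we have

$$
\|P-\widehat P\|_F^2=n-\operatorname{rank}\widehat P+2\|(I-P)\widehat P\|_F^2=o_P(D).
$$

Estimate $B=A-\bar A$ by

$$
\widehat B=(\widehat K'-\bar A\widehat K)\widehat K^\dagger=B\widehat P+(\widehat K'-A\widehat K)\widehat K^\dagger .
$$

On the event (7), the last term has Frobenius norm at most $2D^{-\varepsilon k}=o(\sigma)$. Also $\|B\|=O_P(\sigma/\sqrt D)$. Consequently,

$$
\sigma^{-1}\|\widehat B-B\|_F\le\sigma^{-1}\|B(I-P)\|_F+o_P(1)=\|Y\|_F/D+o_P(1).
$$

Project $\widehat B$ onto the Frobenius ball of radius $2\sigma$ and add $\bar A$. The ball contains $B$ with probability tending to one, so the error bound persists. The normalized squared error is now at most $(2+\|Z\|_F/D)^2$, which is uniformly integrable. Hence

$$
R_D\le\mathbb E\|Y\|_F^2/D^2+o(1).
$$

By Lemma 3.3 and (3), the right side is at most $R_+(1-\theta)+o(1)$. Since $\|Y\|_F^2\le(D-n)\|Z\|^2$, it is also at most $C(1-\theta)+o(1)$, with $C$ independent of $\theta$. Letting $\theta\uparrow\min\{\alpha,1\}$ proves both claims. ∎

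Applying the two theorems along subsequences gives the result announced in the introduction.

**Corollary 3.6.** *Under (C1)–(C3), $R_D\to0$ if and only if $\liminf\log M/\log M_*\ge1$. If also $J=0$, then*

$$
R_D=\Big(1-\frac{\log M}{\log M_*}\Big)_++o(1).
$$

## 4 Examples

### 4.1 A single superposition

Take $S=1$, as in the theorems of [1], and let the average of the $\|\mu^m\|_1$ be bounded below. The threshold is the same around every center $\bar A$, and it does not depend on the diversity of the baselines.

| Window | Threshold $M_*$ |
|---|---|
| $T$ bounded | $(D!)^{3+o(1)}$ |
| $T=D^c$, $0<c<1$ | $(D!)^{3-2c+o(1)}$ |
| $D\le T=o(D^2)$ | $(D!)^{1+o(1)}$ |

We can compare this with the range in which [1, Theorem 3.2] certifies a benefit. With $B_\mu=1$ and $I_0$ events per sequence, its condition implies

$$
\Big\|\sum_m\mu^m\Big\|^2\le M+D(M+D)\log(1+I_0).
$$

Baselines are nonnegative, so the left side is at least a constant times $M^2/D$. If $I_0$ is polynomial in $D$, then so is $M$, and $\alpha=0$. For uniform entries and $T=o(D^2)$, Theorem 3.4 then gives $R_D\to1$. Throughout this range, no estimator based on the superposition does asymptotically better than ignoring the data. This does not contradict a bound on excess risk, which concerns prediction.

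### 4.2 The cost of mixing diverse sources

Take uniform entries and $T=1$. Let each baseline be a coordinate vector, a normalized version of the one-source design in the experiments of [1]. Suppose that $D^2$ divides $M$ and that each coordinate is used $M/D$ times.

**Lemma 4.1.** *In this design:*

*(i) With $D$ pools that each contain all sources in equal numbers, $R_D\to0$ if and only if $M\ge(D!)^{3-o(1)}$.*

*(ii) With any division into $o(D)$ pools and $M$ polynomial in $D$, $R_D\to1$.*

*(iii) With $D$ pools that each contain one kind of source, $R_D\le C(D^2/M)^{2/5}$. The same bound holds without superposition.*

*Proof.* In (i) we have $G=1$, so Corollary 3.6 applies with $M_*=D^{3D}$. In (ii), condition (C2) holds and $\log M_*\ge(D/G)\log D$ with $D/G\to\infty$. So Theorem 3.4 applies with $\alpha=0$.

In (iii), pool $d$ has baseline $\nu=(M/D)e_d$. For $\tau\le1$,

$$
N(\tau)-\tau\nu-\frac{\tau^2}2A\nu=\widetilde N(\tau)+\int_0^\tau A(x-\bar x)\,dt+\int_0^\tau A(\bar x-t\nu)\,dt .
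$$

By (5), the first two terms on the right have mean square at most $C\tau M/D$. We also have $\|\bar x(t)-t\nu\|_1\le t^2M/D$ by (4), and $\|Av\|\le\|v\|_1/\sqrt D$ for every $v$. So the third term has norm at most $\tau^3M/D^{3/2}$.

Estimate column $d$ of $A$ by $2D(N(\tau)-\tau\nu)/(M\tau^2)$. Summed over the columns, the mean squared error is at most $CD^2/(M\tau^3)+C\tau^2$. Taking $\tau=(D^2/M)^{1/5}$ gives the bound. An observer of the unmerged sequences can form these pools, which proves the last claim. ∎

With the same sequences and the same number of pools, the choice of what to merge thus decides whether $M\gg D^2$ sequences suffice or $(D!)^{3-o(1)}$ are needed.

## 5 Conclusions and Future Work

A superposition reveals a dense infectivity matrix through its mean curve, one Krylov direction at a time. Reaching all directions takes factorially many sequences unless the pooled baselines differ from one another.

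Our thresholds are sharp at the level of $\log M$. They concern dense matrices, an exponential kernel and an empty initial history. When $J>0$ we locate the threshold but only bound the risk below it. The exact curve for such priors remains open, as do the general laws when $G$ is of order $D$ or $ST$ is of order $D^2$.
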